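# The Price of Stepwise Reasoning: Architecture-Free Limits on the Advantage of Coherent Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2024) compare two ways of using few-shot Chain-of-Thought (CoT) demonstrations. Stepwise in-context learning (Stepwise ICL) gives each reasoning step to a separate model, while Coherent CoT keeps the whole chain in view. For one linear attention layer, they find that coherence improves a constant in the loss. We ask how large the advantage can be when the models are arbitrary, for chains of deterministic rules under squared loss.

If the rules are drawn independently, coherence can at most halve the loss, and the factor two is sharp. We then consider the worst case over rules and input distributions, with binary answers, $L$ steps and $k$ symbols per step. The largest possible loss ratio is $\min\{L,k\}$ up to factors polylogarithmic in $k$, and it is $\Theta(k)$ once $L\ge k\log k$. The separating example uses demonstrations in which an error triggers an explanation. In the same setting, the two protocols need nearly equally many demonstrations to reach loss $1/16$ on two-step chains. With three steps and large alphabets, the gap is unbounded.

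## 1 Introduction

A few-shot CoT prompt shows a model the intermediate steps of several solved problems [1]. One way to analyze such a prompt is to split it into separate in-context learning problems, one for each step [2]. Cui et al. [3] call this Stepwise ICL and contrast it with Coherent CoT, in which each prediction can use the entire prompt.

Their comparison concerns a regression $x\to z\to y$ in dimension $d$, with label noise of variance $\sigma^2$ and $D$ demonstrations. For one linear attention layer with weights of a prescribed form, subtracting their two optimal losses gives a gain of
$$\frac{16}{((d-1)\sigma^2+2)D}+o(1/D).$$
They suggest that the advantage extends beyond this calculation, because Stepwise ICL discards information about earlier steps.

However, the calculation does not measure the value of that information. In their data model, an unrestricted first model recovers the regression vector exactly once $D\ge d$, and Stepwise ICL is then optimal. To see what coherence itself can achieve, we keep their restrictions on what each model sees and remove all restrictions on what it computes.

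Our **first contribution** is a lower bound on the loss of Coherent CoT when the rules of the steps are drawn independently. Its excess squared loss is at least half that of the best Stepwise ICL pipeline, at every chain length. The constant cannot be improved.

Our **second contribution** concerns the worst case over rules and input distributions, for finite alphabets and binary answers. We construct chains of length $L$, with alphabets of size $O(L^2)$, on which Coherent CoT has loss at most $1/(D+1)$ and every Stepwise ICL pipeline has loss $\Omega(\min\{1,L/D\})$. We also prove that no task with $k$ symbols per step has a ratio above $O(\min\{k,L\log^2k\})$.

Our **third contribution** identifies two requirements for a large worst-case advantage. The chain needs at least three steps to separate the sample complexities by more than a polylogarithmic factor. The coherent predictor must also be sensitive to corruption of the intermediate steps.

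## 2 Related Works

**Theories of CoT in transformers.** Li et al. [2] describe CoT as filtering followed by single-step learning, and Cui et al. [3] introduce the comparison studied here. Huang et al. [4] show that one linear attention layer with CoT can learn multi-step gradient descent. Takanami and Pehlevan [5] give an asymptotic theory of CoT for in-context regression. These results concern particular architectures.

**Sample complexity of CoT.** Joshi et al. [6], Altabaa et al. [7] and Hanneke et al. [8] compare learning from chains with learning from answers alone. Wang et al. [9] compare CoT with direct inference on Markov chains. In our comparison, both protocols receive all the steps and differ in how they may combine them. Yang et al. [10] point out that a learner might exploit intermediate tokens without matching each of them, and our examples exploit this possibility. We know of no earlier bounds comparing the two protocols of [3] over unrestricted models.

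**Borrowed ideas.** The factor two between posterior sampling and Bayes prediction is classical [11]; we observe that a stepwise pipeline can do the sampling. Labels that reveal the hypothesis were used by Daniely et al. [12] to separate multiclass learners. Our lower bounds reduce to the index problem of one-way communication [13]. The three-step example uses a class of Brukhim et al. [14], which rests on a construction of Januszkiewicz and Świątkowski [15]. The upper bounds use uniform convergence [16], voting among consistent rules [17, 18], and the minimax approach to sample compression [19].

## 3 Theoretical Results

Section 3.1 defines the model. Sections 3.2 and 3.3 compare the protocols for independent and worst-case rules. Section 3.4 treats short chains, and Section 3.5 treats sensitivity. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\log$ has base two.

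### 3.1 Model Setup

**Data generation process.** Each step applies an unknown rule to the result of the previous step.

**Assumption 3.1 (Reasoning task).** A task has $L\ge2$ steps, finite sets $Z_0,\dots,Z_{L-1}$ and $Z_L=\{0,1\}$, and nonempty classes $F_\ell$ of maps $Z_{\ell-1}\to Z_\ell$. It has *alphabet size* $k\ge2$ if $|Z_\ell|\le k$ for all $\ell\ge1$.

A prompt is generated from rules $(f_1,\dots,f_L)\in F_1\times\dots\times F_L$ and a distribution $P$ on $Z_0$:

- The inputs $x_1,\dots,x_D,x_q$ are i.i.d. from $P$, where $D\ge1$.
- The steps are $z_{0,i}=x_i$ and $z_{\ell,i}=f_\ell(z_{\ell-1,i})$.
- The answers are $y_i=z_{L,i}$, and the target is $y_q$.

We call $E_\ell=(z_{\ell,1},\dots,z_{\ell,D})$ the $\ell$-th *row* of the demonstrations.

**The two protocols.** The following definitions extend those of [3] to $L$ steps and arbitrary models. All models know the task, but not the realized rules.

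**Definition 3.1 (Stepwise ICL).** A pipeline sets $\hat z_0=x_q$ and computes
$$\hat z_\ell=A_\ell(E_{\ell-1},E_\ell,\hat z_{\ell-1}),\qquad \ell=1,\dots,L.$$
Here $\hat z_\ell\in Z_\ell$ for $\ell<L$, and the prediction is $\hat y_q=\hat z_L\in\mathbb R$. The models $A_\ell$ are arbitrary and may share a random seed.

**Definition 3.2 (Coherent CoT).** The prediction $\hat y_q$ is an arbitrary function of $(E_0,\dots,E_L,x_q)$.

The models in a pipeline may be designed jointly. In particular, $\hat z_\ell$ can be a coded message that does not estimate $z_{\ell,q}$.

One of our lower bounds also covers pipelines with *memory $t$*. In these, model $\ell$ may read all existing rows among $E_{\ell-t},\dots,E_\ell$, and each message may take $k^t$ values.

**Objectives.** As in [3], the loss is $\mathbb E(\hat y_q-y_q)^2$. For each protocol, define
$$R(D)=\inf_{\text{models}}\ \sup_{P,f_1,\dots,f_L}\mathbb E(\hat y_q-y_q)^2,$$
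giving $R_{\rm ICL}(D)$ and $R_{\rm CoT}(D)$. When $P$ is fixed and the rules have a known prior, we write $\bar R_{\rm ICL}(D)$ and $\bar R_{\rm CoT}(D)$ for the optimal average losses. In both cases, Coherent CoT is at least as good as Stepwise ICL.

**Remark 3.1.** Assumption 3.1 allows every combination of rules. If a task could tie its rules together, a later row could simply print an earlier rule, and a separation would be easy. Our coherent predictors must work without such a promise.

### 3.2 Coherent CoT vs Stepwise ICL with Independent Rules

We begin with rules drawn afresh for each prompt, as in [3].

**Theorem 3.1.** *Under Assumption 3.1, fix $P$ and let $f_1,\dots,f_L$ be independent. Then*
$$\bar R_{\rm CoT}(D)\ge\tfrac12\bar R_{\rm ICL}(D).$$
*For every $D$, the constant is optimal already for $L=k=2$.*

*The inequality also holds for measurably parametrized rules on standard Borel spaces, with real square-integrable answers. If independent centered noise of variance $\sigma^2$ is added to the answers, it holds after subtracting $\sigma^2$ from both losses.*

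The proof is in Appendix A.2. The posterior distribution of the rules factors across the steps, and each factor depends on two adjacent rows. A pipeline can therefore sample from the full posterior, although none of its models sees the full prompt.

**Insights from the theory.** With independent rules, forgetting costs at most a factor of two over the entire chain. Any larger advantage in this setting must come from restrictions on the models or their training.

### 3.3 Coherent CoT vs Stepwise ICL in the Worst Case

When a predictor must work for all rules and input distributions, the advantage can grow with the chain.

**Theorem 3.2.** *For all sufficiently large $n$, there are tasks satisfying Assumption 3.1 such that, for every $D\ge1$,*
$$R_{\rm CoT}(D)\le\frac1{D+1},\qquad R_{\rm ICL}(D)\ge\frac{n-1}{8e\max\{n,D+1\}}.$$
*They can be chosen with either of the following sizes.*

*(a) $k=16n^2$ and $L\le Ctn$, for any given integer $1\le t\le\sqrt n$. In this case the lower bound also holds for pipelines with memory $t$.*

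*(b) $k=16n$ and $L\le Cn\log n$.*

Section 4 gives the construction, and Appendix A.3 gives the proof. The next theorem limits every possible example.

**Theorem 3.3.** *For every task satisfying Assumption 3.1 and every $D\ge1$,*
$$R_{\rm ICL}(D)\le\min\{15k,\ CL\log^2k\}\,R_{\rm CoT}(D).$$

The proof is in Appendix A.4. To combine the two theorems, let $\Gamma(L,k)$ be the supremum of $R_{\rm ICL}(D)/R_{\rm CoT}(D)$. It ranges over all tasks with at most $L$ steps and alphabet size $k$, and all $D$ for which the denominator is positive.

**Proposition 3.1.** *For all $L,k\ge2$,*
$$c\min\{k,L/\log k\}\le\Gamma(L,k)\le C\min\{k,L\log^2k\}.$$
*In particular, $\Gamma(L,k)=\Theta(k)$ when $L\ge k\log k$. Moreover, $\Gamma(L,k)\ge cL$ when $k\ge L^2$.*

The proof is in Appendix A.5.

**Insights from the theory.** Coherence can save a factor proportional to the chain length. On long chains, the saving can be exponential in the number of bits written per step. By Theorem 3.1, a prior witnessing such a gap must correlate different steps. The coherent predictor profits from that correlation while remaining accurate when it is absent.

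### 3.4 Two Steps vs Three Steps

The format of [3] has two steps. We next ask whether a large alphabet can substitute for a long chain. Let $m_{\rm CoT}$ and $m_{\rm ICL}$ be the least $D\ge1$ at which the respective worst-case losses are at most $1/16$.

**Theorem 3.4.** *Under Assumption 3.1 with $L=2$, whatever the alphabet size,*
$$R_{\rm ICL}(D)\le\frac{C\,m_{\rm CoT}\log^2(2D)}{D}.$$
*Consequently, $m_{\rm ICL}\le C\,m_{\rm CoT}\log^2(2m_{\rm CoT})$.*

**Theorem 3.5.** *For every $D_0$, there is a task satisfying Assumption 3.1 with $L=3$ such that $R_{\rm CoT}(D)\le1/(D+1)$ for all $D$, while $R_{\rm ICL}(D)>1/16$ for all $D\le D_0$. Thus $m_{\rm CoT}\le15$ and $m_{\rm ICL}>D_0$. The alphabet size depends on $D_0$.*

The proofs are in Appendices A.6 and A.7. Theorem 3.5 also shows that $\Gamma(L,k)$ cannot be bounded in terms of $L$ alone.

**Insights from the theory.** With two steps, the first model misses only one bit per demonstration, and it can prepare for all feasible values of these bits. With three steps, it also misses an intermediate row, which can carry much more information.

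### 3.5 Sensitivity to Corrupted Steps

Cui et al. [3] argue that their coherent model is especially sensitive to noise in the intermediate steps. We show that a form of this sensitivity accompanies every large worst-case advantage.

Let $R_{\rm ans}(D)$ be the minimax loss of predictors that see only $(E_0,E_L,x_q)$. Any predictor has worst-case loss at least $R_{\rm ans}(D)$ when its intermediate rows are overwritten with independent noise.

**Theorem 3.6.** *Under Assumption 3.1, $R_{\rm ICL}(D)\le C(\log k)\,R_{\rm ans}(D)$ for every $D\ge1$.*

The proof is in Appendix A.4.

**Insights from the theory.** Suppose a coherent predictor beats every pipeline by a factor $\rho$ in worst-case loss. Overwriting the intermediate rows then multiplies its worst-case loss by at least $\rho/(C\log k)$. No such conclusion holds for the final labels, since the coherent predictor in Theorem 3.2 never reads the last row.

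## 4 Separation through Error-Aware Demonstrations

Cui et al. [3] propose demonstrations that contain a wrong step together with an explanation. The task behind Theorem 3.2 uses a related mechanism. The chain checks each choice against a reference, and after a failed check it displays all later choices.

### 4.1 Construction

Fix positive integers $n,b,u$, and put $N=2^u$. The input set is $[n]=\{1,\dots,n\}$. The chain consists of $n$ blocks and one final step. Block $j$ has three secret strings:

- a *choice* $a_j\in\{0,1\}^u$;
- a *table* $T_j\in\{0,1\}^N$, with entries indexed by $\{0,1\}^u$;
- a *reference* $r_j\in\{0,1\}^u$.

Cut each string into the fewest possible chunks of at most $b$ bits. The block has one step per chunk, first for $a_j$, then for $T_j$, then for $r_j$. The class of a step contains one rule for each value $\theta$ of its chunk, so all combinations of secrets are allowed.

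A symbol in block $j$ is a tuple
$$(x,\mathsf{ptr},\mathsf{ans},\mathsf{flag},\mathsf{show})\in[n]\times\{0,1\}^u\times\{0,1\}\times\{0,1\}\times\{0,1\}^b,$$
with $\mathsf{ptr}=0$ unless $x=j$. An input $x$ is read as $(x,0,0,0,0)$. The first step of each block begins by resetting $\mathsf{ptr}$ to zero.

The steps act as follows. Other fields are unchanged, and short chunks are padded with zeros when shown.

| Step | Action when $x=j$ | New value of $\mathsf{show}$, for every $x$ |
|---|---|---|
| Choice | Write $\theta$ into its positions in $\mathsf{ptr}$ | $\theta$ if $\mathsf{flag}=1$, otherwise $0$ |
| Table | If $\mathsf{ptr}$ indexes an entry of this chunk, copy that entry to $\mathsf{ans}$ | $\theta$ |
| Reference | If $\mathsf{ptr}$ differs from $\theta$ in this chunk's positions, set $\mathsf{flag}=1$ | $\theta$ |

The final step has a single rule, which outputs $\mathsf{ans}$. The answer on input $x$ is therefore $T_x(a_x)$, and
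$$L=1+n\big(\lceil N/b\rceil+2\lceil u/b\rceil\big),\qquad |Z_\ell|\le2^{b+2}(n+N).\tag{1}$$

### 4.2 Why Coherence Helps

Every demonstration displays all tables and references. For a new input $j$, a coherent predictor can guess that $a_j=r_j$. This guess may fail for many $j$, but one demonstrated failure reveals all later choices. Only a failure that precedes every demonstrated failure can cause a mistake.

A pipeline cannot use this guess even when it is always correct. The models that see the table do not know which entry is needed. The models that see the reference no longer have the table, and the message between them is too short to carry it.

## 5 Conclusion

For unrestricted models under squared loss, the largest advantage of Coherent CoT is a factor of two when the rules are independent. In the worst case, with finite alphabets and binary answers, it is $\min\{L,k\}$ up to factors polylogarithmic in $k$. Three steps are necessary and sufficient for the stepwise sample complexity to be unbounded in terms of the coherent one.

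These results concern information, and we make no claim that trained transformers find the predictors used here. The remaining logarithmic factors in Proposition 3.1 are open.

## A Proofs

### A.1 Preliminaries

By Jensen's inequality and clipping, a coherent predictor can be taken deterministic with values in $[0,1]$. For a finite task, a minimax predictor then exists by compactness. Rounding it gives a binary prediction with error probability at most four times its squared loss.

Fix an ordering of each rule class, so that "the first consistent rule" is well defined. We use the following form of the index lower bound.

**Lemma A.1.** *Let $T$ be uniform on $\{0,1\}^N$, and let $J$ be independent and uniform on $[N]$. If $\mu=\mu(T)$ takes at most $K$ values, then every function $\psi$ satisfies*
$$\mathbb E(\psi(\mu,J)-T_J)^2\ge\frac14-\frac{\ln K}{2N}.$$

*Proof.* Put $p_j=\Pr(T_j=1\mid\mu)$. The loss is at least $\frac14-\frac1N\sum_j\mathbb E(p_j-\frac12)^2$. Pinsker's inequality gives $2\,\mathbb E(p_j-\frac12)^2\le I(T_j;\mu)$, with information measured in nats. Since the bits are independent, $\sum_jI(T_j;\mu)\le I(T;\mu)\le\ln K$. ∎

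We also use three published results. In the first two, the target belongs to a binary class of VC dimension at most $V$, where $V\ge1$, and samples are i.i.d.

**Fact 1** ([16], integrated over the confidence level). With $s\ge0$ samples, the largest error of a consistent member of the class has expectation at most $CV\log(2+s/V)/(s+1)$.

**Fact 2** ([18], the joint-mistake lemma in Section 2). Apply the same algorithm, which returns a consistent member of the class, to two independent samples of size $s$. The probability that both outputs err on a fresh point is at most $CV/s$.

**Fact 3** ([14], Theorem 2). For arbitrarily large $n$, there are a finite set $\Sigma$ and a nonempty $H\subseteq\Sigma^n$ with two properties:

1. For every $h\in H$ and $i\in[n]$, some member of $H$ differs from $h$ exactly at coordinate $i$.
2. No projection of $H$ onto two distinct coordinates contains a set $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ with $\alpha\ne\alpha'$ and $\beta\ne\beta'$.

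### A.2 Proof of Theorem 3.1

**The inequality.** We prove the general version. Let $\theta_\ell$ be the parameter of $f_\ell$, and include any label noise in $E_L$.

Given all earlier rows and parameters, the law of $(\theta_\ell,E_\ell)$ depends only on $E_{\ell-1}$. Disintegrate this law as
$$\kappa_\ell(dE_\ell\mid E_{\ell-1})\,\pi_\ell(d\theta_\ell\mid E_{\ell-1},E_\ell).$$
The joint law is $P^D(dE_0)\prod_\ell\kappa_\ell\prod_\ell\pi_\ell$. Hence the posterior of the parameters given all rows is $\prod_\ell\pi_\ell$.

Let model $\ell$ sample a parameter from $\pi_\ell$ with fresh randomness and apply the sampled rule to $\hat z_{\ell-1}$. Write $y^\circ$ for the noiseless query answer. Given the rows and $x_q$, the output is an independent copy of $y^\circ$.

Put $v=\mathbb E\operatorname{Var}(y^\circ\mid E_0,\dots,E_L,x_q)$. The pipeline has loss $\sigma^2+2v$. The optimal coherent predictor is the conditional mean, with loss $\sigma^2+v$.

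**Sharpness.** Take $Z_0=\{0,1,*\}$ and $Z_1=\{0,1\}$. Let $f_1(0)=0$ and $f_1(1)=1$, let $f_1(*)$ be a fair bit, and let $f_2$ be the identity. Give $*$ probability $\delta\le1/3$, and split the rest equally between $0$ and $1$. Then $\bar R_{\rm CoT}(D)=\frac\delta4(1-\delta)^D$.

For a pipeline, condition on the seed and on demonstrations that do not contain $*$. Its output, as a function of $x_q$, takes at most two values.

If the outputs at $0$ and $1$ coincide, the conditional loss is at least $(1-\delta)/4\ge\delta/2$. Otherwise $*$ shares its output $a$ with one of them, say $0$ by symmetry. The conditional loss is then at least
$$\min_a\left\{\frac{1-\delta}2a^2+\delta\Big(a-\frac12\Big)^2+\frac\delta4\right\}=\frac{\delta}{2(1+\delta)}.$$
Thus $\bar R_{\rm ICL}(D)/\bar R_{\rm CoT}(D)\ge2/(1+\delta)$. Let $\delta\to0$. ∎

### A.3 Proof of Theorem 3.2

**Parameters.** Use the task of Section 4.1. In case (a), take $b=\lceil\log n\rceil$. In case (b), take $b=t=1$. Let $N$ be the least power of two with $N\ge8t\ln k$.

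For large $n$ we have $N\le n$, so (1) bounds each alphabet by $2^{b+3}n\le k$. Also $L\le1+3n\lceil N/b\rceil$, which is $O(tn)$ in case (a) and $O(n\log n)$ in case (b).

**Coherent CoT.** Fix arbitrary secrets and any $P$. Call an input $j$ *faulty* if $a_j\ne r_j$.

A demonstration with input $j$ reveals every table and reference through $\mathsf{show}$. It reveals $a_j$ through $\mathsf{ptr}$, and its flag tells whether $j$ is faulty. If $j$ is faulty, it also reveals $a_{j'}$ for every $j'>j$.

If some demonstrated input $x_i\le x_q$ is faulty, the predictor can therefore read $a_{x_q}$, and it outputs $T_{x_q}(a_{x_q})$. Otherwise it outputs $T_{x_q}(r_{x_q})$.

A mistake requires $x_q$ to be faulty and strictly smaller than every other faulty input in the prompt. At most one of the $D+1$ positions has this property. By exchangeability, the loss is at most $1/(D+1)$.

**Stepwise ICL.** Consider a pipeline with memory $t$. Draw all $a_j$ and $T_j$ independently and uniformly, and set $r_j=a_j$. No flag is ever raised.

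Condition on the seed and on all inputs, and suppose that $x_q=j$ is not among the demonstrations. Condition also on the secrets of all other blocks. The remaining variables $T_j$ and $a_j$ are independent and uniform. Let $\ell$ be the last table step of block $j$.

The choice steps of block $j$ reveal nothing in the demonstrations, since each has $x\ne j$ and $\mathsf{flag}=0$. Hence $E_0,\dots,E_\ell$ and the message $\hat z_\ell$ are functions of $T_j$ alone.

The rows after $E_\ell$ are functions of $a_j$ alone. Indeed, $\mathsf{show}$ is overwritten at each step, and no demonstration copies an entry of $T_j$ to $\mathsf{ans}$. The later models also read at most $t$ rows of index at most $\ell$, and each of these depends on at most one chunk of $T_j$.

Let $\mu$ consist of these chunks and $\hat z_\ell$. It is a function of $T_j$ with at most $2^{bt}k^t\le k^{2t}$ values. The output is a function of $(\mu,a_j)$, and the target is $T_j(a_j)$. By Lemma A.1, the conditional loss is at least
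$$\frac14-\frac{t\ln k}{N}\ge\frac18.$$

Finally, put $\delta=1/\max\{n,D+1\}$. Give each $j<n$ probability $\delta$, and give the rest to $n$. The query is absent from the demonstrations with probability at least $(n-1)\delta(1-\delta)^D\ge(n-1)\delta/e$. The average loss, and hence the worst-case loss, is at least $(n-1)\delta/(8e)$. ∎

### A.4 Proofs of Theorems 3.3 and 3.6

Let $\mathcal G$ be the class of compositions $f_L\circ\dots\circ f_2$. Put
$$\mathcal H=\{g\circ f:g\in\mathcal G,\ f\in F_1\},\qquad V=\max\{1,\operatorname{VC}(\mathcal H)\}.$$
For $z,z'\in Z_1$, write $z\equiv z'$ if $g(z)=g(z')$ for all $g\in\mathcal G$. Some subfamily $\mathcal G_0\subseteq\mathcal G$ of size at most $k-1$ separates all inequivalent pairs. To find one, keep adding functions that strictly refine the current partition of $Z_1$.

In the pipelines below, each model $\ell\ge2$ applies the first rule consistent with its two rows. The composition $\hat g$ of these rules lies in $\mathcal G$ and satisfies $\hat g(z_{1,i})=y_i$ for every demonstration. Consequently,
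$$\hat z_1\equiv z_{1,q}\ \text{ and }\ z_{1,q}\text{ occurs in }E_1\quad\Longrightarrow\quad\hat y_q=y_q.\tag{2}$$

**Step 1: removing a degenerate case.** Suppose that any two rule tuples with the same full chain on some input have the same answers on all inputs. Applying a consistent rule at every step then gives zero loss, and both theorems hold.

Otherwise, two tuples have the same chain on some $x$ and different answers on some $x'$. Choose between them uniformly, and put mass $1/(D+1)$ on $x'$ and the rest on $x$. When all demonstrations equal $x$ and the query is $x'$, the conditional loss is at least $1/4$. We may therefore assume that
$$R_{\rm ans}(D)\ge R_{\rm CoT}(D)\ge\frac1{4e(D+1)}.\tag{3}$$

**Step 2: the factor $15k$.** For each $g\in\mathcal G_0$, fix rules whose composition is $g$. The first model uses them to extend $(E_0,E_1)$ to a full prompt. It runs the minimax coherent predictor on that prompt and rounds the output. This recovers $g(z_{1,q})$ with error probability at most $4R_{\rm CoT}(D)$.

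The model sends a symbol that matches all these guesses, or any symbol if none does. If all guesses are correct, then $\hat z_1\equiv z_{1,q}$. By exchangeability, $z_{1,q}$ is absent from $E_1$ with probability at most $k/(D+1)$. By (2) and (3),
$$R_{\rm ICL}(D)\le4(k-1)R_{\rm CoT}(D)+\frac{k}{D+1}\le15k\,R_{\rm CoT}(D).$$

**Step 3: lower bounds in terms of $V$.** We show that
$$R_{\rm CoT}(D)\ge c\min\Big\{1,\frac{V}{DL\log k}\Big\},\qquad R_{\rm ans}(D)\ge c\min\Big\{1,\frac VD\Big\}.\tag{4}$$
Take $B=L\ln k$ in the first case and $B=\ln2$ in the second. Given its input, the observed part of a demonstration has at most $e^B$ possible values.

Put $v=V-1$. If $v<8B$, then $V\le10B$, and (3) suffices.

Otherwise, take $v+1$ points shattered by $\mathcal H$, and put $\delta=\min\{1,v/(8BD)\}$. Give one point mass $1-\delta$ and each of the other $v$ points mass $\delta/v$. For each labeling of those $v$ points, fix a rule tuple that realizes it. Draw the labeling uniformly.

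Condition on the demonstrated inputs, and suppose $M$ of them fall among the $v$ points. The observations take at most $e^{B(M+1)}$ values. Lemma A.1 and $\mathbb EM=D\delta$ bound the loss below by
$$\delta\left(\frac14-\frac{B(D\delta+1)}{2v}\right)\ge\frac\delta8.$$
This proves (4).

**Step 4: a pipeline with loss $O(V\log k/D)$.** We may assume $D\ge5$. Take five disjoint groups $S_1,\dots,S_5$ of $m=\lfloor D/5\rfloor$ demonstrations. Let $f^{(j)}$ be the first rule in $F_1$ consistent with $S_j$.

The first model evaluates these five rules at $x_q$. It sends one of the resulting symbols whose equivalence class is most frequent among the five.

Define
$$W_j=\{x:f^{(j)}(x)\not\equiv f_1(x)\},\qquad U_j=\{x:f_1(x)\text{ is not a first-step symbol in }S_j\}.$$
For $f\in F_1$, the set $\{x:f(x)\not\equiv f_1(x)\}$ is the union over $g\in\mathcal G_0$ of the sets $\{g\circ f\ne g\circ f_1\}$. For each $g$, the latter sets form a class of VC dimension at most $V$. By Sauer's lemma, the unions have at most $(ev/V)^{kV}$ patterns on $v\ge V$ points. Their VC dimension is therefore at most $Ck^2V$.

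Apply Fact 2 to this class of sets, with the empty set as target. Exchangeability also gives $\mathbb EP(U_a)\le k/m$. For $a\ne b$, the set $Q_{ab}=(W_a\cap W_b)\cup U_a$ thus satisfies
$$\mathbb EP(Q_{ab})\le Ck^2V/m.\tag{5}$$

Let $h^*$ be the true answer function. Each $h_j=\hat g\circ f^{(j)}$ lies in $\mathcal H$ and agrees with $h^*$ on $S_j$.

Suppose the pipeline errs at $x$ after sending $f^{(j)}(x)$. Then $h_j(x)\ne h^*(x)$. By (2), either $x$ lies in every $U_a$, or the vote chose a wrong class. In the second case, $x$ lies in at least three of the sets $W_a$. In both cases, $x\in Q_{ab}$ for some distinct $a,b$ different from $j$.

Now fix a set $Q$ of mass $q>0$. The number $s$ of inputs of $S_j$ in $Q$ is binomial with parameters $m,q$. Applying Fact 1 to $P(\cdot\mid Q)$ gives
$$\mathbb E\sup_{\substack{h\in\mathcal H\\ h=h^*\text{ on }S_j}}P\big(Q\cap\{h\ne h^*\}\big)\le CqV\,\mathbb E\frac{\log(2+s/V)}{s+1}\le\frac{CV}m\log\Big(2+\frac{qm}V\Big).\tag{6}$$
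For the last inequality, the increasing function $\log(2+s/V)$ and the decreasing function $1/(s+1)$ are negatively correlated. We then use Jensen's inequality and $\mathbb E[1/(s+1)]\le1/(qm)$. The bound is trivial when $q=0$.

The set $Q_{ab}$ is independent of $S_j$, so (6) applies to it conditionally. The supremum covers $h_j$, even though $\hat g$ depends on all groups. Sum over the triples $(j,a,b)$ and use (5) with Jensen's inequality to obtain
$$R_{\rm ICL}(D)\le\min\{1,\ CV(\log k)/D\}.\tag{7}$$
Comparing (7) with the two bounds in (4) completes both proofs. ∎

### A.5 Proof of Proposition 3.1

The upper bound is Theorem 3.3. At $D=n-1$, the tasks of Theorem 3.2 have ratio at least $(n-1)/(8e)$. Their coherent loss is positive by Theorem 3.3.

For the general lower bound, use case (b) with $n=\lfloor c\min\{k,L/\log k\}\rfloor$. When $k\ge L^2$, use case (a) with $t=1$ and $n=\lfloor cL\rfloor$. For small enough $c$, these tasks meet both size limits. If $n$ is below the universal threshold in Theorem 3.2, the bound $\Gamma\ge1$ suffices. ∎

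### A.6 Proof of Theorem 3.4

Put $m=m_{\rm CoT}$. Let $A$ be the rounded minimax coherent predictor for $m$ demonstrations. Its error probability is at most $1/4$ for all rules and distributions.

**Step 1: the second rule has few behaviors.** Fix $f\in F_1$, and suppose that $\{g\circ f:g\in F_2\}$ shatters $v$ points. Take $P$ uniform on these points and draw their labeling uniformly. Only the $m$ answer bits carry information about it. Lemma A.1 gives $\frac1{16}\ge\frac14-\frac{m\ln2}{2v}$, so $v\le2m$.

**Step 2: a short vote fits every sample.** Let $S$ be a list of $n$ demonstrations generated by some pair of rules. For every distribution on $S$, some $m$-tuple from $S$ makes $A$ err with probability at most $1/4$ under that distribution. By the minimax theorem, there is a distribution over $m$-tuples under which $A$ errs on each member of $S$ with probability at most $1/4$.

Let $M$ be the least odd integer exceeding $8\ln n$, and draw $M$ such tuples independently. By Hoeffding's inequality, their majority vote errs on a given member with probability at most $e^{-M/8}<1/n$. Some vote is therefore correct on all of $S$. Fix one for each $S$, and call the resulting function $\Phi(S):Z_0\to\{0,1\}$.

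**Step 3: the pipeline.** Put $n=\lfloor(D+1)/2\rfloor$. For every $g\in F_2$, the first model can form the list
$$S^g=\big((x_i,z_{1,i},g(z_{1,i}))\big)_{i\le n}.$$
Let $U$ be the multiset of the $n$ inputs $x_{n+1},\dots,x_{2n-1},x_q$. Counting with multiplicity, define
$$\xi(f)=\max_{g\in F_2}\#\{x\in U:g(f(x))\ne\Phi(S^g)(x)\}.$$
The first model takes the first minimizer $\hat f\in F_1$ of $\xi$ and sends $\hat f(x_q)$. The second applies the first rule $\hat g$ consistent with the first $n$ demonstrations.

Since $S^{\hat g}=S^{f_2}$, the functions $\hat g\circ\hat f$ and $f_2\circ f_1$ disagree on at most $\xi(\hat f)+\xi(f_1)\le2\xi(f_1)$ members of $U$. Neither $\hat f$ nor $\hat g$ depends on the order of $U$. By exchangeability, the loss is at most $2\,\mathbb E\xi(f_1)/n$.

**Step 4: bounding $\xi(f_1)$.** Fix the $2n$ inputs and assign them to their positions by a uniform permutation. By Step 1 and Sauer's lemma, the functions $g\circ f_1$ give at most $(2n+1)^{2m}$ labelings of them. For each labeling, at most $(2n)^{mM}$ votes can be formed from the labeled points.

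Each pair of a labeling and a vote determines a set of mistaken points. There are at most $K=(2n+1)^{2m}(2n)^{mM}$ such sets, and this family does not depend on the permutation.

The vote $\Phi(S^g)$ is correct on $S^g$. Hence $\xi(f_1)\ge s$ requires one of these sets to have size at least $s$ and to avoid the first $n$ positions. For a given set, this has probability at most $2^{-s}$. Therefore
$$\mathbb E\xi(f_1)\le\sum_{s\ge1}\min\{1,K2^{-s}\}\le\log K+2\le Cm\log^2(2n).$$
This proves the loss bound. Taking $D=\lceil C'm\log^2(2m)\rceil$ for a large constant $C'$ gives the bound on $m_{\rm ICL}$. ∎

### A.7 Proof of Theorem 3.5

**The task.** Take $H\subseteq\Sigma^n$ from Fact 3 with $n\ge10D_0$. An input is a pair $(i,\phi)$, where $i\in[n]$ and $\phi:\Sigma\to\{0,1\}^N$. Put
$$Z_1=[n]\times\Sigma\times\{0,1\}^N,\qquad Z_2=H\times[N]\times\{0,1\}.$$
Since $\ln2<0.7$, we can choose $N$ so large that $\ln|Z_1|\le0.7N$.

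The first rules are indexed by $h\in H$, and the second by $(r,s)\in H\times[N]$:
$$f_h(i,\phi)=(i,h_i,\phi(h_i)),\qquad f_{r,s}(i,\alpha,w)=\big(r,s,w_s\mathbf 1[\alpha=r_i]\big).$$
The only third rule outputs the last coordinate. The answer is thus $\phi(r_i)_s$ if $h_i=r_i$, and zero otherwise.

**Coherent CoT.** The demonstrations reveal $(r,s)$ and the restriction of $h$ to the set $O$ of demonstrated indices. On query $(i,\phi)$, output $\phi(r_i)_s$ if some $h'\in H$ agrees with $h$ on $O$ and has $h'_i=r_i$. Otherwise output zero.

A mistake requires that $h_i\ne r_i$ and that such an $h'$ exists. In particular, it requires $i\notin O$.

Fix $D+1$ inputs, and let each in turn be the query, with the others as demonstrations. Suppose two of them, with indices $i$ and $j$, give mistakes. Then $i\ne j$, $h_i\ne r_i$ and $h_j\ne r_j$.

On these two coordinates, the two witnesses have patterns $(r_i,h_j)$ and $(h_i,r_j)$. The members $h$ and $r$ supply $(h_i,h_j)$ and $(r_i,r_j)$. This contradicts property 2 of Fact 3. By exchangeability, the loss is at most $1/(D+1)$.

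**Stepwise ICL.** Let $P$ be uniform. Draw $h\in H$ and $s\in[N]$ independently and uniformly, and set $r=h$. For $D\le D_0$, the query index $i$ lies outside $O$ with probability at least $0.9$.

On this event, condition on the seed, the demonstrated inputs, $i$, and all coordinates of $h$ except $h_i$. By property 1 of Fact 3, $h_i$ is uniform on a set $\Lambda$ with $|\Lambda|\ge2$. Condition also on the query table $\phi$ outside $\Lambda$.

The remaining table $T=\phi|_\Lambda$ consists of at least $2N$ independent fair bits. The pair $J=(h_i,s)$ is an independent uniform index into it, and the target is $T_J$.

The rows $E_0,E_1$ are fixed, so $\hat z_1$ is a function of $T$. The rows $E_2,E_3$ are functions of $J$, so the output is a function of $(\hat z_1,J)$. Lemma A.1 now gives
$$R_{\rm ICL}(D)\ge0.9\left(\frac14-\frac{0.7N}{4N}\right)=0.0675>\frac1{16}.\qquad∎$$
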